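# Distributed Constrained Optimal Consensus Under Unbalanced Switching Directed Graphs Using Only Relative State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies constrained optimal consensus when an agent observes nothing about the others except one weighted sum of relative states. The existing theorem for this problem requires a fixed balanced graph, assumes that the multiplier iterates stay bounded, and gives an ergodic $O(1/k)$ rate for the squared optimality residuals. We remove both hypotheses and improve the rate. The graph may be unbalanced and switching, with unknown bounded weights, provided it is uniformly jointly strongly connected. The agents know their number and bounds on the in-degrees and the mixing time. They have labels, distinct initial states, or private coins. For smooth strongly convex objectives with private set, equality and smooth convex inequality constraints under Slater's condition, a projection-based algorithm with a sufficiently large gain drives every state to the optimal solution. Its non-ergodic squared residual is $o(1/k^2)$. If a Lagrange multiplier exists, the squared residual is $O(1/k^4)$ and the squared state error is $O(1/k^2)$. Among deterministic dimension-free bounds, these two rates are optimal, even with arbitrary messages. We also show that, without balance, neither symmetry breaking nor a departure from linear time-invariant feedback can be avoided.

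## 1 INTRODUCTION

In distributed optimal consensus, a group of agents must steer their states to the minimizer of a sum of private objectives under private constraints. Most algorithms let neighbors exchange auxiliary variables. An agent equipped only with a relative sensor cannot do so, since it sees just a weighted sum of differences between its own state and those of its neighbors.

The paper *Distributed Constrained Optimal Consensus Under a Directed Graph*, cited below as (DCOC), solves the problem with this information on a fixed balanced graph. Balance is what keeps the sum of its integral variables equal to zero. Without balance that conservation law fails, and on a switching graph there is in general no fixed weighting of the agents that restores it. We show that the problem can be solved without any conservation law.

### 1.1 RELATED WORK

Earlier results are grouped here by the constraints they allow.

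**Unconstrained optimization:** Balanced directed graphs are treated by Gharesifard & Cortés (2014) and Kia et al. (2015). On unbalanced graphs, push-sum methods need out-degrees and an extra transmitted weight (Nedić & Olshevsky, 2015). Row-stochastic methods need labels and an extra transmitted $n$-vector (Xi et al., 2018). The closest result for our class of graphs is by Liang et al. (2026), who handle time-varying row-stochastic networks with messages of $p+n$ scalars. Optimal complexities on switching networks are known for balanced gossip matrices (Kovalev et al., 2021; 2024).

**Optimization with set constraints:** Mai & Abed (2019) treat fixed unbalanced graphs with vanishing step sizes and a transmitted eigenvector estimate. On undirected graphs, Nguyen-Trung et al. (2026) obtain $o(1/k^2)$ squared residuals for monotone inclusions, without strong convexity.

**Optimization with general constraints:** Khatana & Salapaka (2023) use an inner averaging protocol on a fixed directed graph. For strongly convex problems on switching directed graphs, Hamedani & Aybat (2019) reach $O(1/K^2)$ suboptimality and infeasibility with $O(K\log K)$ push-sum rounds. For centralized, linearly constrained, strongly convex problems, Sujanani et al. (2026) reach residual $\varepsilon$ in $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ steps. Among the works in this group, only (DCOC) is restricted to relative state. Its main result, Theorem 4.4, assumes balance and also assumes bounds on the multiplier iterates and constraint gradients (its Assumption 4.3).

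### 1.2 CONTRIBUTION

To our knowledge, the following are the first exact convergence results with only relative state on unbalanced switching graphs with unknown weights. They assume smooth strongly convex objectives and Assumptions 2.1 and 2.2.

**Case with set constraints:** If the sets intersect, the states converge to the optimum and the squared residual is $o(1/k^2)$. If a multiplier exists, it is $O(1/k^4)$, with no logarithmic factor (Theorem 3.3). The optimization gain depends only on the smoothness constant.

**Case with general constraints:** The same conclusions hold under Slater's condition for every gain above an explicit threshold (Theorem 4.3). Boundedness of the iterates is proved rather than assumed.

**Limits of relative state:** Proposition 5.1 gives two impossibility results for unbalanced graphs. Theorem 5.2 shows that our dimension-free rates are optimal in the time and in the mixing time, for a fixed number of agents.

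Our algorithm differs from that of (DCOC) and has additional costs. Its gains follow a piecewise constant schedule, each agent stores $O(n)$ vectors, and the agents must know $n$ and break symmetry. The time bounds contain a factor $n$ that we do not claim is necessary.

Several ingredients are borrowed:

- Leader-following estimation of all agents' variables comes from Nash equilibrium seeking (Ye & Hu, 2017).
- Labels are obtained by tree splitting (Capetanakis, 1979).
- Nesterov's method (2004) is combined with increasing penalties, as in Li et al. (2020).
- Small residuals come from accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023), applied here to the multipliers.

The main new step is the filtered estimator in (6). It makes the estimation errors telescope, as error feedback does (Stich et al., 2018; Kovalev et al., 2021), although no agent ever learns the errors of the others.

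## 2 BACKGROUND AND PROBLEM STATEMENT

### 2.1 GRAPH THEORY

There are $n\ge2$ agents with states in $\mathbb R^p$. Agent $i$ knows its own state, chooses $u_i(k)$, and measures $\sigma_i(k)$, where

$$x_i(k+1)=x_i(k)+u_i(k),\qquad \sigma_i(k)=\sum_{l\ne i} a_{il}(k)\,(x_i(k)-x_l(k)).\tag{1}$$

It receives nothing else, and it does not know the weights or its out-degree. The graph at time $k$ has an edge from $l$ to $i$ when $a_{il}(k)>0$.

**Assumption 2.1** *There are $0<\underline a\le\bar a$ and an integer $B$ such that every weight is zero or at least $\underline a$, $\sum_l a_{il}(k)\le\bar a$, and the union of any $B$ consecutive graphs is strongly connected.*

A fixed strongly connected graph satisfies this assumption, whether or not it is balanced.

Let $T=1/(2\bar a)$. Let $W^l(k)$ be the stochastic matrix of the step in which agent $l$ stands still and every other agent uses $u_i=-T\sigma_i$. We call $\tau$ a *mixing bound* if, for every $l$, each product of $\tau$ consecutive matrices $W^l(k)$ has all entries of column $l$ at least $29/30$.

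A mixing bound always exists. The diagonal entries are positive, so the support of column $l$ of the product never shrinks. It grows every $B$ steps until it is full. After $B'=(n-1)B$ steps, all entries of that column are therefore at least $(T\underline a)^{B'}$. Repeating this block shows that $\tau=B'\lceil4(T\underline a)^{-B'}\rceil$ works. This is a worst-case value, and any mixing bound may be used.

**Assumption 2.2** *The agents share a clock and know $n$, $T$ and a mixing bound $\tau$. In addition, they have labels $1,\dots,n$, or their initial states are pairwise distinct, or they can toss independent fair coins. In the last case all conclusions hold almost surely.*

### 2.2 MAIN LEMMAS

**Lemma 2.1** *Under Assumptions 2.1 and 2.2, the agents can acquire labels $1,\dots,n$ by a finite time $k_0$ known to all of them.*

*Proof:* The agents can decide in $\tau+1$ steps whether any of them answers "yes" to a question. Those answering yes move to a fixed unit vector, and the others move to $0$. An agent at $0$ that measures $\sigma_i\neq0$ moves to the unit vector and stays there. The weights are nonnegative, so no cancellation occurs. By the definition of $\tau$, a yes reaches everyone.

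Give each agent an infinite bit string. Use either its coin tosses, or the membership of $x_i(0)$ in a fixed enumeration of the coordinate half-spaces with rational thresholds. The strings are pairwise distinct.

Start with one group containing all agents. For each successive bit position and each current group, ask whether some member has bit $0$ and whether some member has bit $1$. Replace the group by its nonempty parts, in that order. Everyone knows the number of groups and the rank of its own group. After finitely many positions there are $n$ groups, and the ranks are the labels. ∎

For a stacked vector $v=(v_1,\dots,v_n)$, let $Jv$ replace every block by the mean of the blocks, and let $Q=I-J$. An *array* $Z=(Z_{il})$ has entries in $\mathbb R^p$, and agent $i$ stores row $i$. Define

$$[v]_{il}=v_l,\qquad |Z|^2=\sum_l\max_i\|Z_{il}\|^2,\qquad (\operatorname{av}Z)_i=\frac1n\sum_l Z_{il}.$$

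Then $|\cdot|$ is a norm, and

$$|[v]|=\|v\|,\qquad \operatorname{av}[v]=Jv,\qquad\|\operatorname{av}Z\|\le|Z|.\tag{2}$$

The operation $\mathrm{Round}(v,Z)$ consists of $n$ slots of $\tau+1$ steps. In slot $l$, agent $l$ moves to $v_l$ and stays there. Every other agent $i$ moves to its guess $Z_{il}$ and then applies $u_i=-T\sigma_i$ for $\tau$ steps. The final states of slot $l$ form column $l$ of the output.

**Lemma 2.2** *We have $|\mathrm{Round}(v,Z)-[v]|\le|Z-[v]|/30$. All states produced in slot $l$ are within $|Z-[v]|$ of $v_l$.*

*Proof:* Each deviation from $v_l$ is a convex combination of the initial deviations. At the end of the slot, the zero deviation of agent $l$ has weight at least $29/30$. ∎

### 2.3 CONVEX ANALYSIS

For a closed convex set $\Omega$, we write $P_\Omega$ for the projection and $N_\Omega$ for the normal cone. The projection is nonexpansive, and $v-P_\Omega(v)\in N_\Omega(P_\Omega(v))$. If $\Phi$ is $\mu$-strongly convex and $\xi^\star$ minimizes it on $\Omega$, then $\frac\mu2\|\xi-\xi^\star\|^2\le\Phi(\xi)-\Phi(\xi^\star)$ for $\xi\in\Omega$. The componentwise positive part is $(\cdot)^+$.

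## 3 DISTRIBUTED OPTIMAL CONSENSUS ALGORITHM WITH SET CONSTRAINTS

### 3.1 PROBLEM STATEMENT

Agent $i$ alone knows $f_i$ and $\Omega_i$. The problem is

$$\min\ \sum_{i=1}^n f_i(x)\qquad\text{s.t. } x\in\bigcap_{i=1}^n\Omega_i.\tag{3}$$

**Assumption 3.1** *The sets $\Omega_i$ are closed and convex and have a common point.*

**Assumption 3.2** *Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient.*

Let $x^*$ be the solution, $f^*$ the optimal value, and $\mathbf x^*=(x^*,\dots,x^*)$. Write $f(\xi)=\sum_i f_i(\xi_i)$, $\Omega=\prod_i\Omega_i$, and $\mu=\min\{m,1\}$. The optimality residual of $\xi\in\Omega$ with consensus multiplier $\omega$ is

$$\mathcal R^2=\operatorname{dist}^2\big(0,\nabla f(\xi)+\omega+N_\Omega(\xi)\big)+\|J\omega\|^2+\|Q\xi\|^2.\tag{4}$$

A *Lagrange multiplier* $\lambda^*$ is a multiplier for which $\mathcal R=0$ at $\mathbf x^*$.

### 3.2 ALGORITHM DESIGN

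The agents first acquire labels. They share $\mu$ and a gain $\ell$.

A **call** takes a point $\xi_0\in\Omega$, an array $Z$ estimating $[\xi_0]$, a penalty $\rho\ge1$, and an anchor $\tilde\omega$. Set

$$\theta=\sqrt{\frac{\mu}{\ell\rho}},\quad q=1-\theta,\quad\beta=\frac{1-\theta}{1+\theta},\quad y_0=v_{-1}=\xi_0,\quad\hat v_{-1}=\hat y_{-1}=\hat y_{-2}=Z.\tag{5}$$

For $t=0,\dots,\lceil10/\theta\rceil-1$, compute

$$\begin{aligned}
v_t&=qv_{t-1}+\theta y_t,\\
\hat v_t&=\mathrm{Round}\big(v_t,\ q\hat v_{t-1}+\theta((1+\beta)\hat y_{t-1}-\beta\hat y_{t-2})\big),\\
\hat y_t&=(\hat v_t-q\hat v_{t-1})/\theta,
\end{aligned}\tag{6}$$

$$\begin{aligned}
\xi_{t+1}&=P_\Omega\Big(y_t-\frac1{\ell\rho}\big[\nabla f(y_t)+\tilde\omega+\rho(y_t-\operatorname{av}\hat y_t)\big]\Big),\\
y_{t+1}&=\xi_{t+1}+\beta(\xi_{t+1}-\xi_t).
\end{aligned}\tag{7}$$

The call returns its last $\xi_t$. Every operation other than $\mathrm{Round}$ is local.

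The algorithm runs **cycles** $j=1,2,\dots$, starting from $(z_1)_i=P_{\Omega_i}(x_i(0))$ and $(Z_1)_{il}=(z_1)_i$. In cycle $j$, a *refresh* repeats $Z\leftarrow\mathrm{Round}(\xi,Z)$ exactly $j+\lceil\log_{30}(3\ell/\mu)\rceil$ times. The cycle proceeds as follows.

1. Set $(\xi,Z)=(z_j,Z_j)$ and $\tilde\omega=0$, and refresh.
2. For $s=0,\dots,j$, put $\rho=4^{j-s}$. Replace $\xi$ by the output of a call, refresh, and set
$$\omega=\tilde\omega+\rho(\xi-\operatorname{av}Z),\qquad\tilde\omega\leftarrow\tfrac14\tilde\omega+\tfrac34\omega.\tag{8}$$
After the pass $s=0$, save $(z_{j+1},Z_{j+1})=(\xi,Z)$.
3. Store the last $(\xi,\omega)$ as the *report*.

Each agent holds its own block of the report. We write $\mathcal R(k)$ for the residual of the latest report at time $k$.

*Equilibrium analysis:* With exact estimates, (7) is Nesterov's method for $f(\xi)+\langle\tilde\omega,\xi\rangle+\frac\rho2\|Q\xi\|^2$ on $\Omega$. This function does not involve the weights, so imbalance causes no bias. The first call of a cycle approaches $\mathbf x^*$. The remaining, cheaper calls reduce the residual.

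*Stability analysis:* The estimates differ between agents, and their errors do not sum to zero. The agents therefore display the filtered signal $v_t$ and invert the filter locally. The resulting gradient error has the form $\rho(\epsilon_t-q\epsilon_{t-1})$, which telescopes against the contraction factor $q$ of the accelerated method. Because of this, one round per iteration suffices at every accuracy.

To state the result, let $F_j=f+\frac{4^j}2\|Q\cdot\|^2$ and define

$$\delta_j=f^*-\min_\Omega F_j,\qquad E_1=\max\Big\{F_1(z_1)-\min_\Omega F_1,\ 7\delta_1,\ \mu|Z_1-[z_1]|^2\Big\}.\tag{9}$$

The agents do not need these quantities.

**Theorem 3.3** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $\ell\ge M+18$.*

*(i) Every state satisfies $x_i(k)\to x^*$, and $\mathcal R(k)^2=o(k^{-2})$.*

*(ii) Suppose a Lagrange multiplier $\lambda^*$ exists. Put $D^2=E_1+\|\lambda^*\|^2$ and $\varepsilon_k=n\tau\sqrt{\ell/\mu}\,/(k-k_0)$. There is an absolute constant $C$ such that, at every time after the first cycle,*

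$$\max_i\|x_i(k)-x^*\|^2\le\frac{CD^2}{\mu}\,\varepsilon_k^2,\qquad\mathcal R(k)^2\le C\ell^2D^2\,\varepsilon_k^4.\tag{10}$$

*Proof:* See Appendix A.3. ∎

## 4 DISTRIBUTED OPTIMAL CONSENSUS ALGORITHM WITH GENERAL CONSTRAINTS

### 4.1 PROBLEM STATEMENT

Agent $i$ now also holds a vector of inequality constraints and a system of equations:

$$\min\ \sum_{i=1}^n f_i(x)\qquad\text{s.t. } x\in\Omega_i,\quad g_i(x)\le0,\quad A_ix=b_i,\quad i=1,\dots,n.\tag{11}$$

The symbols $x^*$ and $f^*$ now refer to (11).

**Assumption 4.1** *(Slater's condition) The sets $\Omega_i$ are closed and convex. There are a feasible point $\bar x$ and $\varsigma>0$ such that every component of every $g_i(\bar x)$ is at most $-\varsigma$.*

**Assumption 4.2** *Each $f_i$ is $m$-strongly convex, and each component of $g_i$ is convex. All these functions have locally Lipschitz gradients.*

Both assumptions follow from those of (DCOC, Theorem 4.4).

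Stack the constraints as $g(\xi)$ and $A\xi-b$, and let $\nabla g$ be the transposed Jacobian. For $\lambda=(\gamma,\nu,\omega)$ with $\gamma\ge0$, the residual becomes

$$\begin{aligned}\mathcal R^2={}&\operatorname{dist}^2\big(0,\nabla f(\xi)+\nabla g(\xi)\gamma+A^T\nu+\omega+N_\Omega(\xi)\big)+\|J\omega\|^2+\|Q\xi\|^2\\&+\|A\xi-b\|^2+\sum_{r:\gamma_r>0}g_r(\xi)^2+\sum_{r:\gamma_r=0}\big(g_r(\xi)^+\big)^2,\end{aligned}\tag{12}$$

where $r$ runs over the scalar inequalities. It measures stationarity, consensus, feasibility and complementarity, as the residuals in (DCOC) do.

A Lagrange multiplier exists if $\bar x$ also lies in the relative interior of each $\Omega_i$ (Rockafellar, 1970, Theorem 28.2). Assumption 4.1 alone does not ensure this, as two tangent discs show. We cover both cases.

### 4.2 DISTRIBUTED OPTIMAL CONSENSUS ALGORITHM CONSIDERING GENERAL CONSTRAINTS

Introduce local anchors $\hat\gamma$ and $\hat\nu$, reset to zero at the start of each cycle. Add to the bracket in (7) the local term

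$$\nabla g(y_t)\big(\hat\gamma+\rho g(y_t)\big)^++A^T\big(\hat\nu+\rho(Ay_t-b)\big).\tag{13}$$

Alongside (8), set

$$\gamma=(\hat\gamma+\rho g(\xi))^+,\qquad\nu=\hat\nu+\rho(A\xi-b),\qquad(\hat\gamma,\hat\nu)\leftarrow\tfrac14(\hat\gamma,\hat\nu)+\tfrac34(\gamma,\nu).\tag{14}$$

The report is $(\xi,\gamma,\nu,\omega)$. Nothing further is measured.

*Equilibrium analysis:* A call now minimizes an augmented Lagrangian. With zero anchors, this is

$$F_j(\xi)=f(\xi)+\tfrac{4^j}2\big(\|g(\xi)^+\|^2+\|A\xi-b\|^2+\|Q\xi\|^2\big).$$

Define $\delta_j$ and $E_1$ by (9) with this $F_j$.

*Stability analysis:* Let $\mathcal B$ be the closed ball of radius $26\sqrt{E_1/\mu}$ about $\mathbf x^*$. On $\mathcal B$, let $M$ and $M_g$ be Lipschitz constants of $\nabla f$ and $\nabla g$, and let $G_0$ and $G_1$ bound $\|g\|$ and $\|\nabla g\|$. Matrix norms are operator norms. Put

$$\Gamma_0=\frac{\sum_if_i(\bar x)-f^*+2E_1}{\varsigma},\qquad\ell_0=M+M_g\big(\Gamma_0+3\sqrt{E_1}+G_0\big)+G_1^2+\|A\|^2+18.\tag{15}$$

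The threshold $\ell_0$ is finite. It is determined by the problem data and the initial state, and involves neither the graph nor the trajectory. Upper bounds may be used for the quantities in it.

**Theorem 4.3** *Let Assumptions 2.1, 2.2, 4.1 and 4.2 hold, and run (5)–(8) with (13)–(14) and any $\ell\ge\ell_0$. Then $x_i(k)\to x^*$ for every $i$, and $\mathcal R(k)^2=o(k^{-2})$. If a Lagrange multiplier exists, then (10) holds, so that*

$$\max_i\|x_i(k)-x^*\|^2=O(k^{-2}),\qquad\mathcal R(k)^2=O(k^{-4}).$$

*Proof:* See Appendix A.3. ∎

## 5 LOWER BOUNDS

The algorithm of (DCOC) is deterministic and anonymous, and on unconstrained quadratic problems it is linear and time-invariant. Each of these two properties already prevents an extension to unbalanced graphs. Part (a) below adapts the indistinguishability argument for anonymous networks (Hendrickx & Tsitsiklis, 2015).

**Proposition 5.1** *Consider model (1) with $p=1$, $f_i(x)=\frac12(x-c_i)^2$, no constraints, and zero initial states.*

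*(a) There is a fixed strongly connected graph on three agents on which no deterministic rule, common to all agents and using no labels, reaches $x^*$ for all $(c_i)$.*

*(b) Let $n=2$. Suppose each agent is a finite-dimensional linear time-invariant system, initially at rest, with inputs $c_i$ and $\sigma_i$. The two systems may differ. Then they reach $x^*$ for all $(c_i)$ for at most one value of $a_{21}/a_{12}$.*

*Proof:* See Appendix A.4. ∎

The next result adapts the classical chain construction (Nemirovsky, 1992; Arjevani & Shamir, 2015; Ouyang & Xu, 2021). Two labeled agents start at $0$, with $a_{12}(k)=a_{21}(k)=1$ when $B$ divides $k$ and zero weights otherwise. Here $\tau=5B$ is a mixing bound.

**Theorem 5.2** *Consider any deterministic algorithm on this network that makes a bounded number of value, gradient and projection queries per step, with the bound independent of $p$. It may exchange arbitrary messages whenever the link is present. For every $k\ge B$ there is an instance of (3), in a dimension depending on $k$, with $m=M=1$, $E_1\le4$ and a multiplier of norm at most $2$, on which*

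$$\|x_i(k)-x^*\|^2\ge c\,(\tau/k)^2\quad(i=1,2),\qquad\mathcal R(k)^2\ge c\,(\tau/k)^4.$$

*Here $c>0$ is an absolute constant.*

*Proof:* See Appendix A.5. ∎

With $\ell=19$, the bounds (10) match these up to absolute constants.

## 6 CONCLUSION

Constrained optimal consensus from relative state does not require a balanced or fixed graph, known weights, or an assumed bound on the multiplier iterates. Under the stated assumptions, and when a multiplier exists, the squared residual decays at the optimal dimension-free rate $O(1/k^4)$. It remains open whether the factor $n$ in (10) can be removed. The analysis assumes exact measurements, and noise is left for future work.

## REFERENCES

- (DCOC) *Distributed Constrained Optimal Consensus Under a Directed Graph.* Manuscript.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
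- J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Trans. Inf. Theory*, 1979.
- B. Gharesifard and J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans. Autom. Control*, 2014.
- E. Y. Hamedani and N. S. Aybat. A decentralized primal-dual method for constrained minimization of a strongly convex function. arXiv:1908.11835, 2019.
- J. Hendrickx and J. Tsitsiklis. Fundamental limitations for anonymous distributed systems with broadcast communications. *Allerton*, 2015.
- V. Khatana and M. Salapaka. DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs. *IEEE Trans. Autom. Control*, 2023.
- S. Kia, J. Cortés and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 2015.
- D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
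- D. Kovalev, E. Borodich, A. Gasnikov and D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.
- G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
- H. Li, C. Fang, W. Yin and Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Trans. Signal Process.*, 2020.
- L. Liang, Y. Song and K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483, 2026.
- V. S. Mai and E. Abed. Distributed optimization over directed graphs with row stochasticity and constraint regularity. *Automatica*, 2019.
- A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Autom. Control*, 2015.
- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
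- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- N. Nguyen-Trung, I. Necoara and Q. Tran-Dinh. Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953, 2026.
- Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
- S. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- A. Sujanani, S. Ghadimi and H. Wolkowicz. Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170, 2026.
- C. Xi, V. S. Mai, R. Xin, E. Abed and U. Khan. Linear convergence in optimization over directed graphs with row-stochastic matrices. *IEEE Trans. Autom. Control*, 2018.
- M. Ye and G. Hu. Distributed Nash equilibrium seeking by a consensus based approach. *IEEE Trans. Autom. Control*, 2017.

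## A APPENDIX

We treat (11) throughout. Problem (3) is the case without $g$ and $A$, for which $\ell_0=M+18$. In both cases $\ell\ge18$ and $\mu\le1\le\rho$, so $q\ge3/4$.

### A.1 THE AUGMENTED LAGRANGIAN

Let $c(\xi)=(g(\xi),A\xi-b,Q\xi)$ and $\mathcal K=\{(\gamma,\nu,\omega):\gamma\ge0,\ J\omega=0\}$. For $\hat\lambda=(\hat\gamma,\hat\nu,\hat\omega)\in\mathcal K$, define

$$\mathcal L(\xi,\lambda)=f(\xi)+\langle\lambda,c(\xi)\rangle-\frac1{2\rho}\|\lambda-\hat\lambda\|^2,\qquad\Phi(\xi)=\max_{\lambda\in\mathcal K}\mathcal L(\xi,\lambda).$$

The maximizer is $\lambda(\xi)=P_{\mathcal K}(\hat\lambda+\rho c(\xi))$, and therefore

$$c(\xi)-(\lambda(\xi)-\hat\lambda)/\rho\in N_{\mathcal K}(\lambda(\xi)).\tag{16}$$

The function $\Phi$ is $\mu$-strongly convex, with $\nabla\Phi(\xi)=\nabla_\xi\mathcal L(\xi,\lambda(\xi))$. By (12) and (16), the pair $(\xi,\lambda(\xi))$ with $\xi\in\Omega$ satisfies

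$$\mathcal R\le\operatorname{dist}\big(0,\nabla\Phi(\xi)+N_\Omega(\xi)\big)+\|\lambda(\xi)-\hat\lambda\|/\rho.\tag{17}$$

Let $\xi^\star$ minimize $\Phi$ on $\Omega$, with value $\Phi^\star$, and let $\lambda^\star=\lambda(\xi^\star)$. By the gradient formula, $\xi^\star$ also minimizes the convex function $\mathcal L(\cdot,\lambda^\star)$ on $\Omega$, with the same value. Strong concavity in $\lambda$ gives

$$\Phi(\xi)\ge\mathcal L(\xi,\lambda^\star)+\frac1{2\rho}\|\lambda(\xi)-\lambda^\star\|^2.$$

Hence, for $\xi\in\Omega$,

$$\max\Big\{\frac\mu2\|\xi-\xi^\star\|^2,\ \frac1{2\rho}\|\lambda(\xi)-\lambda^\star\|^2\Big\}\le\Phi(\xi)-\Phi^\star.\tag{18}$$

We also need the effect of a linear perturbation. Let $\Psi=\Phi+\langle\Delta,\cdot\rangle$, with minimum $\Psi^\star$ on $\Omega$. Young's inequality and strong convexity give $|\langle\Delta,u-\xi^\star\rangle|\le\Phi(u)-\Phi^\star+\|\Delta\|^2/(2\mu)$ for $u\in\Omega$. Applying this at $\xi$ and at the minimizer of $\Psi$ yields

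$$\Psi(\xi)-\Psi^\star\le2(\Phi(\xi)-\Phi^\star)+\|\Delta\|^2/\mu.\tag{19}$$

The same inequality holds with $\Phi$ and $\Psi$ exchanged.

### A.2 ANALYSIS OF ONE CALL

**Lemma A.1** *Consider a call with anchors $(\hat\gamma,\hat\nu,\hat\omega+\Delta)$, where $\hat\lambda\in\mathcal K$. Let $E\ge0$ and $a=\sqrt{E/\mu}$. Suppose that*

- *(H1) $\xi_0\in\Omega$ and $\Phi(\xi_0)-\Phi^\star\le E$;*
- *(H2) $|Z-[\xi_0]|^2\le\theta^2E/\rho$;*
- *(H3) $\|\Delta\|^2\le\mu E/300$;*
- *(H4) $\nabla\Phi$ is $(\ell-17)\rho$-Lipschitz on the ball of radius $20a$ about $\xi_0$.*

*Then the output $\xi$ satisfies*

$$\Phi(\xi)-\Phi^\star\le E/100,\qquad\operatorname{dist}\big(0,\nabla\Phi(\xi)+N_\Omega(\xi)\big)\le\ell\sqrt{\rho E}.$$

*Every state produced in a slot $l$ is within $23a$ of $(\xi_0)_l$.*

*Proof:* Let $L=\ell\rho$, so that $L\theta^2=\mu$. Let $\xi^\circ$ minimize $\Psi=\Phi+\langle\Delta,\cdot\rangle$ on $\Omega$. Put $d_t=\xi_{t+1}-y_t$ and $e_t=\operatorname{av}\hat y_t-Jy_t$. The update is

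$$\xi_{t+1}=P_\Omega\big(y_t-(\nabla\Psi(y_t)-\rho e_t)/L\big).\tag{20}$$

*Step 1: estimation errors.* Set $y_{-1}=y_{-2}=\xi_0$ and $d_{-1}=d_{-2}=0$. For $t\ge0$,

$$y_t=(1+\beta)y_{t-1}-\beta y_{t-2}+(1+\beta)d_{t-1}-\beta d_{t-2}.$$

Let $S_t=(\hat v_t-[v_t])/\theta$ for $t\ge-1$, and let $S_{-3}=S_{-2}=S_{-1}$. Then $\hat y_t-[y_t]=S_t-qS_{t-1}$ for all $t\ge-2$. The error of the guess in (6), divided by $\theta$, equals

$$qS_{t-1}+(1+\beta)(S_{t-1}-qS_{t-2})-\beta(S_{t-2}-qS_{t-3})-[(1+\beta)d_{t-1}-\beta d_{t-2}].\tag{21}$$

Define $h_t=E/\rho$ for $t\le0$, and $h_{t+1}=h_t/4+\|d_t\|^2$ for $t\ge0$. Then $h_{t-1}\le4h_t$ and $\|d_{t-1}\|^2\le h_t$.

We claim that $|S_t|^2\le h_t$. For $t<0$ this is (H2). Inductively, the norm of (21) is at most

$$3|S_{t-1}|+3|S_{t-2}|+|S_{t-3}|+2\|d_{t-1}\|+\|d_{t-2}\|\le(6+12+8+2+2)\sqrt{h_t}=30\sqrt{h_t}.$$

Lemma 2.2 proves the claim. With $\epsilon_t=\operatorname{av}S_t$, (2) now gives

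$$e_t=\epsilon_t-q\epsilon_{t-1},\qquad\|\epsilon_{t-1}\|^2\le4h_t,\qquad\|e_t\|\le3\sqrt{h_t}.\tag{22}$$

*Step 2: Lyapunov function.* Put $\zeta_0=\xi_0$ and $\zeta_{t+1}=(\xi_{t+1}-q\xi_t)/\theta$. Then $(1+\theta)y_t=\xi_t+\theta\zeta_t$. Define

$$U_t=\Psi(\xi_t)-\Psi^\star+\frac\mu2\|\zeta_t-\xi^\circ\|^2,\qquad X_t=\rho\theta\langle\epsilon_{t-1},\zeta_t-\xi^\circ\rangle,\qquad V_t=U_t-X_t+8\rho h_t.$$

Since $\rho^2\theta^2/\mu=\rho/\ell$, Young's inequality and (22) give $|X_t|\le\frac\mu4\|\zeta_t-\xi^\circ\|^2+\rho h_t$. Thus

$$V_t\ge\Psi(\xi_t)-\Psi^\star+\frac\mu4\|\zeta_t-\xi^\circ\|^2+7\rho h_t.\tag{23}$$

By (19), (H1) and (H3), $\Psi(\xi_0)-\Psi^\star\le2.01E$. Hence $\|\xi_0-\xi^\circ\|\le3a$ and $V_0\le\frac52(2.01E)+9E\le15E$.

*Step 3: localization.* Suppose $V_t\le15E$. By (23), the points $\xi_t$, $\zeta_t$ and $y_t$ are within $8a$ of $\xi^\circ$, and $\sqrt{h_t}\le1.5a$. The point $\xi^\circ$ is fixed by the exact projected gradient step. Nonexpansiveness in (20), together with (H4), gives

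$$\|\xi_{t+1}-\xi^\circ\|\le2\|y_t-\xi^\circ\|+\|e_t\|/\ell\le17a.$$

So the segment from $y_t$ to $\xi_{t+1}$ lies in the ball of (H4).

*Step 4: contraction.* Smoothness on that segment, strong convexity, and the projection inequality for (20) give, for every $u\in\Omega$,

$$\Psi(\xi_{t+1})-\Psi(u)\le\rho\langle e_t,\xi_{t+1}-u\rangle+\frac{L-\mu}2\|u-y_t\|^2-\frac L2\|u-\xi_{t+1}\|^2-\frac{17\rho}2\|d_t\|^2.$$

Take $u=\xi_t$ with weight $q$ and $u=\xi^\circ$ with weight $\theta$. The function $\|u-y_t\|^2-\|u-\xi_{t+1}\|^2$ is affine in $u$, so its weighted sum is its value at $\bar u=q\xi_t+\theta\xi^\circ$. Moreover,

$$\xi_{t+1}-\bar u=\theta(\zeta_{t+1}-\xi^\circ),\qquad y_t-\bar u=\theta(q\zeta_t+\theta y_t-\xi^\circ).$$

Convexity of the squared norm then yields

$$U_{t+1}\le qU_t+\rho\theta\langle e_t,\zeta_{t+1}-\xi^\circ\rangle-\frac{17\rho}2\|d_t\|^2-\frac{q\mu}2\|\xi_t-y_t\|^2.\tag{24}$$

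Using (22) and $\theta(\zeta_{t+1}-\zeta_t)=d_t+\theta(\xi_t-y_t)$, the error term in (24) equals

$$X_{t+1}-qX_t-q\rho\langle\epsilon_{t-1},d_t+\theta(\xi_t-y_t)\rangle.$$

By Young's inequality, the last term here is at most

$$\frac\rho2\|d_t\|^2+\frac{q\mu}2\|\xi_t-y_t\|^2+\Big(\frac\rho2+\frac\rho{2\ell}\Big)\|\epsilon_{t-1}\|^2\le\frac\rho2\|d_t\|^2+\frac{q\mu}2\|\xi_t-y_t\|^2+4\rho h_t.$$

Adding $8\rho h_{t+1}=2\rho h_t+8\rho\|d_t\|^2$ to (24), we obtain

$$V_{t+1}\le q(U_t-X_t)+6\rho h_t\le qV_t.$$

By induction, $V_t\le15q^tE$ throughout the call.

*Step 5: conclusions.* At the final index $t=\lceil10/\theta\rceil$ we have $V_t\le15e^{-10}E$. By (23) and the reverse form of (19),

$$\Phi(\xi_t)-\Phi^\star\le30e^{-10}E+E/300\le E/100.$$

Also $h_t\le E/(100\rho)$. By (20), $-Ld_{t-1}-\nabla\Psi(y_{t-1})+\rho e_{t-1}\in N_\Omega(\xi_t)$. Therefore

$$\operatorname{dist}\big(0,\nabla\Phi(\xi_t)+N_\Omega(\xi_t)\big)\le(2L+6\rho)\sqrt{h_t}+\|\Delta\|\le\ell\sqrt{\rho E}.$$

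Finally, each $v_t$ is a convex combination of $y_0,\dots,y_t$, so it is within $11a$ of $\xi_0$. The guess in (6) has error at most $30\theta\sqrt{h_t}\le12a$. Lemma 2.2 gives the bound on the states. ∎

### A.3 PROOF OF THEOREMS 3.3 AND 4.3

*Step 1: penalty bias.* The function $F_j$ is $\Phi$ with $\rho=4^j$ and $\hat\lambda=0$. Denote its minimizer by $\xi^\dagger_j$ and the corresponding multiplier by $\lambda^\dagger_j=4^jP_{\mathcal K}c(\xi_j^\dagger)$. Since $F_j(\mathbf x^*)=f^*$ and $\lambda(\mathbf x^*)=0$, (18) gives

$$\|\xi_j^\dagger-\mathbf x^*\|^2\le2\delta_j/\mu,\qquad\|\lambda_j^\dagger\|^2\le2\cdot4^j\delta_j.\tag{25}$$

The sequence $\delta_j$ is nonnegative and nonincreasing. Hence $\xi_j^\dagger$ is bounded and $P_{\mathcal K}c(\xi_j^\dagger)\to0$, so its cluster points are feasible. As $\min_\Omega F_j\ge f(\xi_j^\dagger)$, it follows that $\delta_j\to0$.

If $\lambda^*$ exists, then $F_j\ge\mathcal L(\cdot,\lambda^*)\ge f^*-\|\lambda^*\|^2/(2\cdot4^j)$ on $\Omega$. Thus $\delta_j\le\|\lambda^*\|^2/(2\cdot4^j)$.

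Define $E_{j+1}=E_j/8+6\delta_j$. Then $\delta_j\le E_j\le E_1$ and $E_j\to0$. If $\lambda^*$ exists, then $4^{j+1}E_{j+1}\le\frac12\,4^jE_j+12\|\lambda^*\|^2$, so

$$E_j\le24D^2\,4^{-j}.\tag{26}$$

We prove by induction on $j$ that

$$F_j(z_j)-\min_\Omega F_j\le E_j,\qquad|Z_j-[z_j]|\le3\sqrt{E_j/\mu}.\tag{27}$$

This holds for $j=1$ by (9).

*Step 2: the calls of cycle $j$.* Assume (27), and write

$$E=E_j,\quad a=\sqrt{E/\mu},\quad\bar\rho=4^j,\quad\rho_s=4^{-s}\bar\rho,\quad\mathcal E_s=16^{-s}E,\quad\eta=\frac{\sqrt{\mu E}}{\ell\bar\rho^2}.$$

Let $\xi^s$ be the output of call $s$, with $\xi^{-1}=z_j$. Define ideal anchors by

$$\hat\lambda_0=0,\qquad\hat\lambda_{s+1}=\tfrac14\hat\lambda_s+\tfrac34\lambda^s,\qquad\lambda^s=P_{\mathcal K}(\hat\lambda_s+\rho_sc(\xi^s)).$$

They lie in $\mathcal K$, and their $\gamma$ and $\nu$ parts are those of the algorithm. Let $\mathcal L_s$, $\Phi_s$, $\Phi^\star_s$ and $\lambda_s^\star$ correspond to $(\rho_s,\hat\lambda_s)$.

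We show by induction on $s$ that call $s$ satisfies (H1)–(H4) with $\mathcal E_s$ in place of $E$. By (18) and Lemma A.1, any call for which this holds satisfies

$$\|\xi^s-\xi^{s-1}\|\le2\cdot4^{-s}a.\tag{28}$$

*Condition (H1).* For $s=0$ this is (27). Completing the square gives

$$\mathcal L_{s+1}(\xi,\lambda)=\mathcal L_s(\xi,\lambda)-\frac3{2\rho_s}\|\lambda-\lambda^s\|^2+\kappa_s,\qquad\kappa_s=\frac3{8\rho_s}\|\lambda^s-\hat\lambda_s\|^2\ge0.\tag{29}$$

Hence $\Phi_{s+1}\le\Phi_s+\kappa_s$. Evaluating (29) at $\lambda_s^\star$ and using (18),

$$\Phi^\star_{s+1}\ge\Phi_s^\star+\kappa_s-3\big(\Phi_s(\xi^s)-\Phi_s^\star\big).\tag{30}$$

Therefore $\Phi_{s+1}(\xi^s)-\Phi_{s+1}^\star\le4\mathcal E_s/100\le\mathcal E_{s+1}$.

*Conditions (H2) and (H3).* A refresh multiplies the array error by at most $\mu/(3\ell\bar\rho^2)$. It thus reduces an error of at most $3a$ to at most $\eta$. The error before the first refresh is at most $3a$ by (27). Before each later refresh it is at most $\eta+2a\le3a$ by (28).

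Since $\mathcal E_s\ge E/\bar\rho^2$, we have $\eta^2\le\mu\mathcal E_s/(\ell\rho_s^2)$, which is (H2). Each update (8) changes $\Delta=\tilde\omega-\hat\omega$ by $\frac34\rho_s(J\xi^s-\operatorname{av}Z)$. Thus $\|\Delta\|\le\bar\rho\eta$ and $\|\Delta\|^2\le\mu\mathcal E_s/\ell^2$, which gives (H3).

*Condition (H4).* By (25) and (27), $\|z_j-\mathbf x^*\|\le3a$. By (28), the starting point of the call is within $6a$ of $\mathbf x^*$. The ball in (H4) is therefore contained in $\mathcal B$.

It remains to bound $\hat\gamma_s$. Let $\bar{\mathbf x}=(\bar x,\dots,\bar x)$. For every completed call $s'<s$, (30) and Slater's condition give

$$f^*-2E_1\le\Phi_0^\star-E\le\Phi_{s'}^\star\le\mathcal L_{s'}(\bar{\mathbf x},\lambda_{s'}^\star)\le f(\bar{\mathbf x})-\varsigma\|\gamma_{s'}^\star\|.$$

So $\|\gamma^\star_{s'}\|\le\Gamma_0$, and $\|\gamma^{s'}\|\le\Gamma_0+\sqrt{\rho_{s'}E_1}$ by (18). The anchor recursion implies

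$$\frac{\|\hat\gamma_s\|}{\rho_s}\le\sum_{s'<s}\frac{3\|\gamma^{s'}\|}{\rho_{s'}}\le\Gamma_0+3\sqrt{E_1},$$

because the $\rho_{s'}$ are distinct powers of $4$, each at least $4$. On $\mathcal B$, the gradient

$$\nabla\Phi_s(\xi)=\nabla f(\xi)+\nabla g(\xi)(\hat\gamma_s+\rho_sg(\xi))^++A^T(\hat\nu_s+\rho_s(A\xi-b))+\hat\omega_s+\rho_sQ\xi$$

consequently has Lipschitz constant at most

$$\rho_s\big[M+M_g(\Gamma_0+3\sqrt{E_1}+G_0)+G_1^2+\|A\|^2+1\big]\le(\ell-17)\rho_s.$$

This completes the induction on $s$.

All the points $\xi^s$ are within $6a$ of $\mathbf x^*$. By Lemma A.1 for the calls and Lemma 2.2 for the refreshes, every state produced in cycle $j$ satisfies

$$\|x_i(k)-x^*\|\le29\sqrt{E_j/\mu}.\tag{31}$$

*Step 3: the report.* Put $w_s=(\lambda^s-\hat\lambda_s)/\rho_s$. By (18) and (25), $\|w_0\|\le2\sqrt{E/\bar\rho}$.

By (29), $\lambda^s$ also maximizes $\mathcal L_{s+1}(\xi^s,\cdot)$ on $\mathcal K$. Apply (18) to $\Phi_{s+1}$ at $\xi^s$ and at $\xi^{s+1}$. This gives $\|\lambda^{s+1}-\lambda^s\|\le2\sqrt{\rho_{s+1}\mathcal E_{s+1}}$. Since $(\lambda^s-\hat\lambda_{s+1})/\rho_{s+1}=w_s$, we obtain

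$$\|w_{s+1}-w_s\|=\frac{\|\lambda^{s+1}-\lambda^s\|}{\rho_{s+1}}\le2^{-s}\sqrt{E/\bar\rho}.$$

Hence $\|w_j\|\le4\sqrt{E/\bar\rho}$.

The last call has penalty $1$ and $\mathcal E_j=E/\bar\rho^2$. By (17) and Lemma A.1, the pair $(\xi^j,\lambda^j)$ has residual at most $\ell\sqrt E/\bar\rho+4\sqrt{E/\bar\rho}$. The reported multiplier differs from $\lambda^j$ only in its $\omega$ part, by at most $(\bar\rho+1)\eta$. This changes the residual by at most $2(\bar\rho+1)\eta\le\sqrt{E/\bar\rho}$. As $\bar\rho\ge4$ and $\ell\ge18$, the report of cycle $j$ satisfies

$$\mathcal R^2\le\ell^2E_j\,4^{-j}.\tag{32}$$

*Step 4: the next cycle.* We have $z_{j+1}=\xi^0$. By (18) and (25),

$$F_{j+1}(\xi^0)-F_j(\xi^0)=\frac3{2\bar\rho}\|\lambda^0\|^2\le\frac3{\bar\rho}\big(\|\lambda_j^\dagger\|^2+\|\lambda^0-\lambda_j^\dagger\|^2\big)\le6\delta_j+\frac{6E}{100}.$$

Since $\min_\Omega F_{j+1}\ge\min_\Omega F_j$, the new gap is at most $7E/100+6\delta_j\le E_{j+1}$. The new array error is at most $\eta\le3\sqrt{E_{j+1}/\mu}$. This proves (27) for $j+1$.

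*Step 5: elapsed time.* Cycle $j$ uses

$$\sum_{s=0}^j\big\lceil10\cdot2^{j-s}\sqrt{\ell/\mu}\,\big\rceil+(j+2)\big(j+\lceil\log_{30}(3\ell/\mu)\rceil\big)\le C\,2^j\sqrt{\ell/\mu}$$

rounds, each of at most $2n\tau$ steps. If time $k$ falls in cycle $j$, then $2^{-j}\le C\varepsilon_k$ after enlarging the absolute constant $C$. The latest report comes from cycle $j-1$ or $j$.

Now (31), (32) and $E_j\to0$ give convergence of the states and $\mathcal R(k)^2=o(k^{-2})$. If a multiplier exists, substituting (26) gives (10). ∎

### A.4 PROOF OF PROPOSITION 5.1

(a) Take $a_{21}=a_{31}=1$ and $a_{12}=a_{13}=1/2$, with all other weights zero. Compare the data $(c_1,c_2,c_3)=(1,0,0)$ and $(0,1,1)$.

By induction on $k$, all agents with datum $r\in\{0,1\}$ have the same history in both problems. Indeed, if their common state is $\chi_r(k)$, each of them measures $\chi_r(k)-\chi_{1-r}(k)$ in either problem. The solutions are $1/3$ and $2/3$, so the rule fails on at least one problem.

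(b) Let $\mathsf x_i(w)$ and $\mathsf s_i(w)$ be the generating functions of $x_i(k)$ and $\sigma_i(k)$. Then $\mathsf x_i=H_ic_i-K_i\mathsf s_i$, where the rational functions $H_i$ and $K_i$ do not depend on the weights, and $K_i(0)=0$. Put $\Pi=1+a_{12}K_1+a_{21}K_2$. Solving the loop equations gives

$$\mathsf x_1=a_{12}K_1H_2/\Pi\ \text{ for }(c_1,c_2)=(0,1),\qquad\mathsf x_2=a_{21}K_2H_1/\Pi\ \text{ for }(c_1,c_2)=(1,0).$$

If both sequences converge to $1/2$, Abel's theorem shows that the ratio of these two functions tends to $1$ as $w\uparrow1$. Hence $K_1H_2/(K_2H_1)\to a_{21}/a_{12}$. The left side does not depend on the weights. ∎

### A.5 PROOF OF THEOREM 5.2

*The instance.* Let $K=2\lceil7k/B\rceil\le16k/B$. For orthonormal vectors $o_1,\dots,o_K\in\mathbb R^p$ to be chosen, set

$$f_1(x)=\tfrac12\|x\|^2-K^{-1/2}\langle o_1,x\rangle,\qquad f_2(x)=\tfrac12\|x\|^2.$$

Let $\Omega_1$ be the subspace on which $\langle o_r-o_{r+1},x\rangle=0$ for all even $r<K$. Define $\Omega_2$ in the same way with odd $r$. With $o=\sum_r o_r$, the solution is $x^*=o/(2K^{3/2})$.

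Put $\alpha_r=K^{-1/2}(1-r/K)$. Then

$$2x^*-K^{-1/2}o_1+\sum_{r<K}\alpha_r(o_r-o_{r+1})=0.$$

Hence $\omega_1=-\omega_2=x^*+\sum_{r\text{ odd}}\alpha_r(o_r-o_{r+1})$ defines a Lagrange multiplier of norm at most $2$. By Step 1 of Appendix A.3, $\delta_1\le1/2$. Also $z_1=0$, $Z_1=0$ and $F_1(0)-\min_\Omega F_1\le1$. Thus $E_1\le4$.

*Choice of the vectors.* Fix $o_1$ first. Choose each later vector, when it is needed, orthogonal to all earlier vectors and all queries made so far.

Suppose $h$ vectors have been fixed. Values and gradients depend only on $o_1$. If $h$ is odd, a projection onto $\Omega_1$ is determined by $o_1,\dots,o_h$, since all later vectors will be orthogonal to the query. If $h$ is even, the same holds for $\Omega_2$.

Up to time $k$ there are at most $3k/B$ periods without communication. Within a period, neither agent's queries depend on the answers given to the other. We may therefore process all queries of agent 1 first, and then those of agent 2. Each of the two batches requires at most one new vector, to obtain the right parity. So at time $k$,

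$$h\le1+6k/B\le K/2.$$

Choose the remaining vectors orthogonal also to the two states and the two reported points at time $k$. All these choices are possible once $p$ exceeds $K+4$ plus the number of queries.

*The state error.* Each $x_i(k)$ is orthogonal to $o_r$ for $r>K/2$. Hence

$$\|x_i(k)-x^*\|\ge\frac{\sqrt{K/2}}{2K^{3/2}}\ge\frac1{3K}.$$

*The residual.* Let the reported points $\xi_i\in\Omega_i$ have residual $\mathcal R$, and write $\xi_{i,r}=\langle o_r,\xi_i\rangle$. By (4), $\|\xi_1-\xi_2\|\le\sqrt2\,\mathcal R$, and there are $n_i\perp\Omega_i$ with

$$\|\xi_1+\xi_2-K^{-1/2}o_1+n_1+n_2\|\le2\mathcal R.\tag{33}$$

For each $r<K$, one of the agents has $\xi_{i,r}=\xi_{i,r+1}$. Therefore

$$\max_i|\xi_{i,r}|\le\max_i|\xi_{i,r+1}|+|\xi_{1,r}-\xi_{2,r}|.$$

Since $\xi_{1,K}=\xi_{2,K}=0$, summation gives $|\xi_{i,r}|\le\sqrt{2K}\,\mathcal R$ for all $i$ and $r$.

Take the inner product of the vector in (33) with $o\in\Omega_1\cap\Omega_2$. This gives

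$$K^{-1/2}\le2K\sqrt{2K}\,\mathcal R+2\sqrt K\,\mathcal R\le5K^{3/2}\mathcal R.$$

So $\mathcal R\ge1/(5K^2)$. Both claims follow from $K\le80k/\tau$. ∎
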